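# Average-Reward Reinforcement Learning with $S\cdot\min\{A,\log\log T\}$ Policy Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

Karbasi, Kuang, Ma and Mitra (2023) use two kinds of batch. In bandits, a batch freezes a sampling distribution and ends at a data-dependent time. In average-reward MDPs, it freezes one deterministic policy and ends on a fixed clock. We ask how many batches a weakly communicating MDP requires when batches of the first kind are allowed. With $S$ states, $A$ actions and bias span at most $H$, we show that $O(S\log\log T)$ stationary randomized policies give regret $\tilde O(HS^{3/2}\sqrt{AT})$. A second algorithm has regret $\tilde O(HS\sqrt{AT})$, and its expected number of batches is $SA+S^3$ up to logarithms of $S$ and $A$, with no dependence on $T$. We also prove a lower bound of order $S\min\{A,\log\log T\}$. The first count is therefore optimal when $A\ge\log\log T$. The second is optimal up to a logarithmic factor when $A\ge S^2$ and $T\to\infty$.

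## 1 Introduction

| Algorithm | Batching scheme | Regret, $\tilde O(\cdot)$ | Number of batches |
|---|---|---|---|
| Ouyang et al. (2017) | Dynamic | $HS\sqrt{AT}$ (Bayesian) | $O(\sqrt{SAT\log T})$ |
| Fruit et al. (2018) | Dynamic | $HS\sqrt{AT}$ | $O(SA\log T)$ |
| Boone and Zhang (2024); Zamir et al. (2026) | Dynamic | $\sqrt{HSAT}$ for large $T$ | $O(SA\log T)$ |
| Theorem 1 | Dynamic | $HS^{3/2}\sqrt{AT}$ | $O(S\log\log T)$ |
| Theorem 2 | Dynamic | $HS\sqrt{AT}$ | $O(SA\log(2S\log_2A)+S^3\log A)$ |
| Theorem 3 (lower bound) | Any | $\mathrm{poly}(S,A)\sqrt T$ | $\Omega(S\min\{A,\log\log T\})$ |

*Table 1: Results for weakly communicating MDPs. The lower bound is for large $T$ and for $A$ above an absolute constant.*

A system that cannot be reset is often also expensive to reconfigure. For such a system, the number of times a new controller must be deployed matters alongside regret. Karbasi et al. (2023) take this number as their communication cost and aim to make it logarithmic in $T$.

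Their two algorithms use a deployment differently. The bandit algorithm keeps drawing from a frozen distribution until a trigger fires. The MDP algorithm draws once and follows the result for a prescribed time. This suggests a question: *what is the communication cost of an average-reward MDP when a batch may both randomize and end adaptively?*

Bandits suggest two upper bounds. A fixed grid gives $\log\log T$ batches, and successive elimination changes its sampling distribution fewer than $A$ times. Neither argument transfers directly. An MDP has $A^S$ policies to eliminate, and the learner may first reach some states late in the run. We show that the answer is nevertheless the bandit cost paid once per state, up to the gaps in Table 1.

- *Gap-Weighted Optimism* (GWO, Theorem 1) uses $O(S\log\log T)$ batches for any number of actions. Its planner penalizes large biases instead of clipping them, which lets gaps computed in one batch constrain all later behavior.
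- *Lazy Option Elimination* (LOE, Theorem 2) uses an expected number of batches that stays bounded as $T\to\infty$. It relies on the fact that one policy for returning to a state is best for all actions at that state.
- Theorem 3 shows that the per-state costs add up, even when the transitions and the optimal gain are known.

## 2 Problem Setting

### 2.1 Infinite-horizon Markov Decision Processes

The MDP is weakly communicating, with $S$ states and $A\ge2$ actions. The kernel $P$ and the reward distributions are unknown. Rewards lie in $[0,1]$ and have means $r$. For a pair $x=(y,a)$ and a function $f$ on states, write
$$\partial f(x)=f(y)-Pf(x).$$
The Bellman optimality equation provides $(J^*,h^*)$ such that the gaps
$$g^*(x)=J^*-r(x)+\partial h^*(x)$$
are nonnegative and vanish for some action in every state. We assume $0\le h^*\le H$ with $H\ge1$, so $g^*\le 2H$. The learner knows $H$ and $T$. With $x_t=(s_t,a_t)$, the regret is
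$$R(T)=\mathbb E\sum_{t\le T}\big(J^*-r(x_t)\big)\le \mathbb E\sum_{t\le T}g^*(x_t)+H.$$
Our upper bounds hold for every such MDP, so they also bound the Bayesian regret under every prior on this class.

We assume $T\ge\max\{16,H,SA\}$, since otherwise one batch suffices for our regret bounds. Throughout, $\iota=\log(20SAT)$, $\Lambda=4\iota+1$, and $C$ is a sufficiently large absolute constant.

### 2.2 Batches

An *option* is a partial map $\sigma$ from states to actions, together with a stopping probability. A *run* of the option plays $\sigma$. After each step, the run ends with the stopping probability, and it ends for certain if the new state is outside $\operatorname{dom}\sigma$.

A *plan* assigns to each state $s$ a distribution over options defined at $s$. When a run ends at $s$, the next option is drawn from this distribution. Stopping probability one gives exactly the stationary randomized policies. A plan has no access to rewards, counts or time.

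A *batch* is a period during which the plan is fixed, and $K$ is the number of batches. As in the switching-cost model of Bai et al. (2019), the learner may use all its observations to decide when a batch ends.

## 3 Related Work

Average-reward algorithms usually replan when a state–action count doubles, which takes $O(SA\log T)$ batches (Jaksch et al., 2010). This includes the minimax-optimal methods in Table 1.

Karbasi et al. (2023) state an $O(\log T)$ count for tabular MDPs. We do not use it as a baseline. Its proof needs each count to at most double within a batch, which a fixed clock does not ensure, and the guarantee cannot hold for all priors. To see this, take two states with rewards $0$ and $1$. The second always returns to the first, and only one uniformly chosen action leaves the first. If $A=2\lceil\log_2T+1\rceil$, then $\log_2T+1$ deterministic policies miss that action with probability at least $1/2$, so the regret is linear.

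Doubly logarithmic schedules for bandits are due to Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). The closest results in reinforcement learning are episodic. For episodes of length $H_{\rm ep}$, Qiao et al. (2022) obtain $\Theta(H_{\rm ep}SA\log\log T)$ switches between deterministic policies, and Zhang et al. (2022) obtain $O(H_{\rm ep}+\log\log T)$ prescheduled batches. Both algorithms use resets.

The $\log\log T$ lower bounds in these works concern deterministic policies or batch lengths chosen before the batch starts. In bandits, successive elimination (Even-Dar et al., 2006) escapes both restrictions. We know of no earlier average-reward algorithm with $\sqrt T$ regret and a batch count independent of $T$.

Several of our ingredients are borrowed. Inverse gap weighting comes from Abe and Long (1999), and Simchi-Levi and Xu (2022) combine it with a $\log\log T$ schedule. Our planner is a soft version of span truncation (Fruit et al., 2018). LOE uses options (Sutton et al., 1999), known states (Kearns and Singh, 2002), geometric resampling times (Xu et al., 2022), and policy elimination with rarely reached parts removed (Qiao et al., 2022). Keeping a random member of a shrinking set is the idea behind the marking algorithm for paging (Fiat et al., 1991).

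## 4 Optimistic Planning with a Soft Span Constraint

Let $n(x)$, $\hat r$ and $\hat P$ be the current counts and empirical estimates. Unvisited pairs get an arbitrary valid estimate. Define
$$\omega(x)=5\sqrt{\frac{S\iota}{n(x)\vee1}},\qquad w(x)=4H\iota\,\omega(x)=\frac{w_0}{\sqrt{n(x)\vee 1}},\qquad w_0=20H\iota\sqrt{S\iota}.$$
Let $\mathcal E$ be the event that $|\hat r-r|+\|\hat P-P\|_1\le\omega$ for all pairs at all times.

Both algorithms call a planner that returns $J$ and $h\in[0,4H\iota]^S$ with $\min h=0$, such that the *planned gaps*
$$g(y,a)=J+\frac{e^{h(y)/H}}{T}+h(y)-(\hat r+w+\hat Ph)(y,a)\tag{1}$$
satisfy $\min_ag(y,a)=0$ in every state. We fix one minimizer per state and call it *greedy*.

**Lemma 1 (Soft optimism).** *Such a solution always exists, and $\mathbb P(\mathcal E)\ge1-e^{-3\iota}$. Put $u=h-h^*$ and $q(y)=J-J^*+(e+e^{h(y)/H})/T$. Then $\operatorname{sp}(u)\le\Lambda H$, and on $\mathcal E$:*

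*(a) $q>0$. If $z\ge0$ and $u(y)\le u(s)+zH$, then $q(y)\le e^{z+1}q(s)$.*

*(b) For every $x=(y,a)$,*
$$g(x)\le q(y)+g^*(x)+\partial u(x)\le g(x)+2w(x)+3/T.$$

The quantity $q(y)$ measures how much the planner overestimates the gain near $y$. It appears only in the analysis. With hard clipping, the Bellman inequality behind the left side of (b) fails at clipped states. The exponential term in (1) preserves it everywhere.

## 5 Gap-Weighted Optimism

### 5.1 Dynamic Batching Scheme

GWO spends as much on exploration at a state as its uncertainty there already costs. For $b>0$, give each non-greedy action the probability
$$\pi_b(a\mid s)=\frac{b}{A\,(b+g(s,a))},$$
and give the remainder to the greedy action. Choose $b(s)$ to solve $b=\sum_a\pi_b(a\mid s)w(s,a)$. A solution exists by the intermediate value theorem.

> **Algorithm 1 (GWO).** Set $\beta=w_0\sqrt{10C\Lambda\iota AT}$. In each batch:
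> 1. Call the planner and compute $b(s)$ for every state.
> 2. Follow the stationary policy $\pi_{b(s)}(\cdot\mid s)$.
> 3. End the batch when the sum of $b(s_t)$ over its steps reaches $\beta$.

### 5.2 Regret of the GWO Algorithm

**Theorem 1.** *GWO uses $O(S\log\log T)$ batches, both in expectation and with probability at least $1-1/T$. Its regret satisfies*
$$R(T)=O\big(HS^{3/2}\sqrt{AT}\,\iota^{5/2}\log\iota\big).$$

**Discussion.** Uncertainty spent at a state improves the estimates of all its actions, except those with large planned gaps. Lemma 1 shows that no later low-regret behavior can use those actions often. Progress can therefore be counted per state instead of per pair. The proof is in Appendix B.

## 6 Lazy Option Elimination

LOE gives each state a warm-up that ranges over all options. The warm-up is shorter than the horizon by a factor exponential in $S$, which pays for the exponential number of options. Greedy play then closes this gap, at a communication cost that is doubly logarithmic in the factor.

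### 6.1 The LOE Algorithm

Set
$$N=(A+1)^S,\quad M=CN,\quad \tau=\frac{\sqrt T}{M^7},\quad \theta_i=\tau^{(3/4)^i},\quad m_i=\Big\lceil \frac{M^4\iota\tau}{\theta_i}\Big\rceil,\quad U=\frac{\iota T}{SA}.$$
Let $I$ be the least $i\ge0$ with $\theta_i<M^9$.

Warm-up options have stopping probability $1/\tau$, so there are at most $N$ of them. A *restriction* of an option at $s$ shrinks its domain but keeps $s$. We write $\sigma^{-y}$ for $\sigma$ with $y$ removed.

Each state $s$ passes through phases $0,\dots,I-1$ and then becomes *mature*. Phase $i$ consists of $M^2m_i$ runs started at $s$, with options drawn uniformly from a *table*. In Algorithm 2, steps 1–4 are carried out separately for each $s$.

> **Algorithm 2 (LOE).**
>
> 1. **Calibration.** The table of phase 0 is the set $\mathcal V_0$ of all options defined at $s$. From these runs, record the fraction $\hat p^\sigma(y)$ of runs of $\sigma$ that take a step from $y$, and the mean number $\hat v^\sigma(y)$ of such steps. Call $\sigma$ *accepted* if $\hat p^\sigma\ge1/(4S)$ on its domain. For a deterministic policy $\rho$, let $\rho^a$ be $\rho$ with its action at $s$ replaced by $a$. Let $\sigma(\rho,a)$ be an accepted restriction of $\rho^a$ that maximizes $\hat v^\sigma(s)$.
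>
> 2. **Elimination.** After phase $i$, minimize $J$ over $h\in[0,H]^S$ subject to
> $$\hat g(y,a):=J+h(y)-(\hat r+\hat Ph-H\omega)(y,a)\ge0\quad\text{for all }(y,a).$$
> Let $\mathcal V_{i+1}$ consist of the accepted $\sigma\in\mathcal V_i$ with $\sum_y\hat v^\sigma(y)\,\hat g(y,\sigma(y))\le H\theta_{i+1}$.
>
> 3. **Representatives.** In phase $i\ge1$, an option is *heavy* if it lies in $\mathcal V_i$ and $\hat v^\sigma(s)\ge\tau/\sqrt{\theta_i}$. An action is heavy if some heavy option plays it at $s$. Consider the following shrinking families:
>    - for each $y\ne s$, the options in $\mathcal V_i$ that are defined at $y$;
>    - the policies $\rho$ such that, whenever $5<j\le i$ and $a$ is heavy in phase $j$, the option $\sigma(\rho,a)$ was heavy in phase $j-5$.
>
>    Keep a representative $\sigma_y$ or $\rho$ of each nonempty family. Draw it uniformly in phase 1, and redraw it uniformly only when it leaves its family.
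>
> 4. **Tables.** Phase $i\ge1$ is *lazy* if no action has its first non-heavy phase in $[i-3,i]$, and $\sigma(\rho,a)$ is heavy for every heavy $a$. A lazy table contains $\sigma(\rho,a)$ for each heavy $a$ and $\sigma_y^{-y}$ for each representative $\sigma_y$. Every other phase is *full*. A full table contains each $\sigma\in\mathcal V_i$ and each $\sigma^{-y}$ with $\sigma\in\mathcal V_i$ and $y\neq s$. An empty table is replaced by $\mathcal V_0$.
>
> 5. **Mature states.** Here the plan plays the greedy action for one step. Each pair at a mature state runs through consecutive *epochs*. An epoch that starts with count $n$ ends after $\lceil\sqrt{U(n\vee1)}\rceil$ greedy plays of the pair. Call the planner at time 1, whenever a state matures, and whenever an epoch ends.

The end of a phase starts a new batch only if it changes the plan.

### 6.2 Regret of the LOE Algorithm

**Theorem 2.** *LOE satisfies*
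$$R(T)=O\big(HS\sqrt{AT}\,\iota^2\log\iota\big),\qquad \mathbb EK=O\big(SA\log(2S\log_2A)+S^3\log A\big).$$

**Discussion.** A state has up to order $\log\log T$ phases, but most of them reuse the previous table. Each action stops being heavy only once, and each representative is redrawn only a few times in expectation. The resulting count depends on neither $T$ nor $H$. The proof is in Appendix C.

## 7 Lower Bound on Communication

**Theorem 3.** *There are absolute constants $c_0>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $S,\Gamma\le\exp(\sqrt{\log T})$. Suppose an algorithm has $R(T)\le\Gamma\sqrt T$ on every communicating MDP with $S$ states, $A$ actions and $h^*=0$. Then on one such MDP,*
$$\mathbb EK\ge S\big(c_0\min\{A,\log\log T\}-1\big).$$

**Discussion.** The instance carries the learner through the states one at a time, so work on different states cannot share batches. This is why $S$ multiplies $\log\log T$ here, while the episodic count of Zhang et al. (2022) is additive. The proof, in Appendix D, allows any within-batch rule that does not read the rewards of the current batch. It does use the fact that rewards are unknown.

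## 8 Conclusion

With randomized plans and adaptive stopping, the communication cost of $\sqrt T$ regret is $\Theta(S\log\log T)$ when $A\ge\log\log T$, in the parameter range of Theorem 3. For fixed $S$ and $A$, it eventually stops growing with $T$.

Three matters remain open. We do not know whether the $S^3$ term in Theorem 2 is needed. Our regret bounds are optimal in $A$ and $T$ up to logarithms, but not in $S$ and $H$. Finally, we have not addressed computational efficiency.

# Appendices

Notation introduced in an appendix is local to it.

## A Proof of Lemma 1

**Confidence.** For $n$ samples, $\mathbb P(\|\hat P-P\|_1\ge z)\le2^Se^{-nz^2/2}$ (Weissman et al., 2003). Use this with $z=3.5\sqrt{S\iota/n}$, and use Hoeffding's inequality for the reward with deviation $1.5\sqrt{\iota/n}$. A union bound over pairs and $n\le T$ gives failure probability at most $3SATe^{-4.5\iota}\le e^{-3\iota}$.

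**Existence.** Let $Q_h(y)=\max_a(\hat r+w+\hat Ph)(y,a)$ and $\psi(z)=z+e^{z/H}/T$. For $h\in[0,4H\iota]^S$,
$$\operatorname{sp}(Q_h)+1/T\le4H\iota+w_0+2\le\psi(4H\iota).$$
So $h\mapsto\psi^{-1}(Q_h-\min Q_h+1/T)$ maps this cube continuously into itself. Brouwer's theorem gives a fixed point. It has $\min h=0$ and solves the planning problem with $J=\min Q_h-1/T$.

**Inequalities.** On $\mathcal E$, the difference $(\hat r+w+\hat Ph)-(r+Ph)$ lies in $[0,2w]$. Hence
$$g(x)\le J-J^*+e^{h(y)/H}/T+g^*(x)+\partial u(x)\le g(x)+2w(x),$$
which gives (b).

Now let $y$ minimize $u$, and take an action with $g^*=0$. Then $\partial u\le0$. Also $u(y)\le0$, so $h(y)\le H$. The left inequality yields $J-J^*+e/T\ge0$, so $q>0$. Finally, $u(y)\le u(s)+zH$ implies $h(y)\le h(s)+(z+1)H$, which gives the rest of (a). ∎

## B Proofs for Gap-Weighted Optimism

Subscripts $k$ and $l$ denote batches.

### B.1 Old Gaps Constrain Later Behavior

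**Lemma B.1.** *Fix $s,k,l$ and define*
$$\phi=\min\{u_k-u_k(s),\,0\},\qquad \phi'=\min\{u_k-u_k(s),\,0,\,\Lambda(u_l-u_l(s))\}.$$
*Their spans are at most $\Lambda H$ and $\Lambda^2H$. On $\mathcal E$, every $x=(y,a)$ satisfies*
$$\mathbf 1\{y=s\}\,g_k(x)\le e\,q_k(s)+g^*(x)+\partial\phi(x),\tag{2}$$
$$\mathbf 1\{y=s\}\,g_k(x)\le\Big(e^3\frac{q_k(s)}{q_l(s)}+\Lambda\Big)\big(q_l(y)+g^*(x)\big)+\partial\phi'(x).\tag{3}$$

**Proof.** The span bounds follow from Lemma 1. If a minimum of functions is attained at $y$ by $f$, then $\partial$ of the minimum is at least $\partial f$ at $y$. We consider each term in turn. At $y=s$, the first term attains both minima.

Suppose the first term attains the minimum at $y$. Then $u_k(y)\le u_k(s)$, so $q_k(y)\le eq_k(s)$. Lemma 1(b) and $g_k\ge0$ give (2). For $\phi'$ we also have $\Lambda(u_l(y)-u_l(s))\ge-\Lambda H$, so $q_l(s)\le e^2q_l(y)$. Thus $q_k(y)\le e^3q_k(s)q_l(y)/q_l(s)$, and (3) follows.

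In the other cases $y\ne s$, so it suffices that the right side is nonnegative. This is clear when the constant term attains the minimum. When the third term does, Lemma 1(b) gives $\partial\phi'(x)\ge\Lambda\partial u_l(x)\ge-\Lambda(q_l(y)+g^*(x))$. ∎

### B.2 Stages

Let $b_t$ be the value of $b(s_t)$ in force at time $t$, and call it the *mass* of step $t$. Let $\langle F\rangle_t$ be the average of $F(s_t,\cdot)$ under the current policy. By construction, $\langle w_l\rangle_t=b_t$ and $\langle g_l\rangle_t\le b_t$ in batch $l$. Lemma 1(b) gives
$$q_l(s_t)+\langle g^*\rangle_t\le3b_t+3/T-\langle\partial u_l\rangle_t.\tag{4}$$

Define
$$\kappa=\frac{10\iota w_0^2A}{\beta},\qquad z_*=C^2S\Lambda^2\kappa,\qquad z_j=z_*T^{(3/4)^j}.$$
Direct substitution gives
$$\kappa T=\frac{\beta}{C\Lambda},\qquad Tz_*=CS\Lambda\beta,\qquad \kappa z_0\ge w_0^2,\qquad z_{j+1}\ge\sqrt{z_*z_{j-1}}.$$
Let $L=O(\log\iota)$ be the least integer with $z_{L-1}\le2z_*$, and put $K_0=11SL$. All sums below are restricted to the first $K_0$ batches. Let $W$ be their total mass. Every batch has mass at most $2\beta$, so $W\le2\beta K_0$.

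Each state starts in stage 1. While $s$ is in stage $j<L$, its visits in batch $l$ are *good* if $q_l(s)\le z_{j+1}$, and *bad* otherwise. The state advances at the end of the first batch by which the good visits of its stage have mass at least $\beta$. That mass is then at most $3\beta$. Stage $L$ never ends, and all its visits are good.

In stage 1, put $\bar g_s=0$. In a later stage, let $\bar g_s$ be the mass-weighted average of the planned gaps $g_k(s,\cdot)$ over the good visits of the preceding stage. Thus, in stage $j$, the average involves only earlier batches with $q_k(s)\le z_j$.

We use two concentration bounds.

1. Let $m(x)$ be the running sum of the conditional probabilities of playing $x$, given the past and the current state. Then $\exp(m(x)/2-n(x))$ is a supermartingale. So, except with probability $e^{-4\iota}$, we have $m(x)\le10\iota(n(x)\vee1)$ at all times.
2. Let $f_t$ be predictable, constant within batches, and of span at most $2\Lambda H$. Telescoping and the maximal Azuma inequality give
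$$3+\sum_t\langle\partial f_t\rangle_t\le3+2\Lambda H\big(K_0+4\sqrt{T\iota}\big)\le\beta K_0/10,\tag{5}$$
except with probability $e^{-8\iota}$.

We apply (5) to $-u_l$, to the function $\phi$ of each pair $(k,s)$ from the end of batch $k$ onward, and to one sequence in Lemma B.3. These events and $\mathcal E$ hold together with probability at least $1-1/T$. We assume them from now on. Summing (4) gives
$$\sum_t\langle g^*\rangle_t\le7\beta K_0.\tag{6}$$

**Lemma B.2 (Good visits).** *While $s$ is in stage $j$, its widths satisfy $w_l(s,a)^2\le\kappa(z_{j-1}+\bar g_s(a))$. The total mass of good visits is at most $4\beta SL$.*

**Proof.** Sum (2) over the times after batch $k$, apply (5) and (6), and average over $k$. Since $8\beta K_0\le Tz_*$, this gives
$$\sum_{\text{visits to }s\text{ in stage }j}\langle\bar g_s\rangle_t\le eTz_j+8\beta K_0\le4Tz_j.\tag{7}$$

The width bound holds in stage 1 because $\kappa z_0\ge w_0^2$. Suppose it holds in stage $j$. By Jensen's inequality,
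$$b_t^2\le\kappa\big(z_{j-1}+\langle\bar g_s\rangle_t\big).\tag{8}$$
Considering whether or not $b_t^2\le 2\kappa z_{j-1}$, we get $b_t^2\le b_t\sqrt{2\kappa z_{j-1}}+2\kappa\langle\bar g_s\rangle_t$. When the stage ends, its good visits therefore satisfy
$$\frac{\sum b_t^2}{\sum b_t}\le\sqrt{2\kappa z_{j-1}}+\frac{8\kappa Tz_j}{\beta}\le z_j.$$
Every action, including the greedy one, has probability at least $b_t/(A(b_t+g_l(s,a)))$. Jensen's inequality with weights $b_t$ gives
$$m(s,a)\ge\frac{\beta}{A\,(z_j+\bar g_s^{\rm new}(a))}.$$
Since $w^2\le10\iota w_0^2/m$, the width bound holds in stage $j+1$.

It remains to bound the mass in stage $L$. If $s$ has $n_s$ visits in that stage, then (7), (8) and Cauchy–Schwarz bound their mass by $\sqrt{10n_s\kappa Tz_*}$. The sum over states is at most $\sqrt{10S\kappa T^2z_*}\le4S\beta$. Earlier stages contribute at most $3\beta S(L-1)$. ∎

**Lemma B.3 (Bad visits).** *The total mass of bad visits is at most $W/2+\beta K_0/10$.*

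**Proof.** Suppose $s$ is in stage $j<L$ during batch $l$, and $q_l(s)>z_{j+1}$. Then $q_l(s)>C\Lambda\sqrt{S\kappa z_{j-1}}$. Put $\alpha_s=\sqrt{\kappa/(Sz_j)}$. At a visit to $s$, (8) gives
$$b_t\le\sqrt{\kappa z_{j-1}}+\frac{\kappa}{\alpha_s}+\alpha_s\langle\bar g_s\rangle_t\le\frac{2q_l(s)}{C}+\alpha_s\langle\bar g_s\rangle_t.$$
Both $\alpha_s$ and $\alpha_sz_j/q_l(s)$ are at most $1/(CS\Lambda)$.

Average (3) with the weights that define $\bar g_s$, multiply by $\alpha_s$, and sum over all such states $s$. At every step of batch $l$, we obtain
$$b_t\mathbf 1\{\text{step }t\text{ is bad}\}\le\frac{24}{C}\big(q_l(s_t)+\langle g^*\rangle_t\big)+\langle\partial\Phi_l\rangle_t.$$
Here $\Phi_l$ is the corresponding combination of the functions $\phi'$. It is determined at the start of the batch and has span at most $\Lambda H$.

For $C\ge144$, (4) bounds the right side by $b_t/2+1/T+\langle\partial(\Phi_l-u_l/6)\rangle_t$. Sum over $t$ and apply (5). ∎

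### B.3 Proof of Theorem 1

Lemmas B.2 and B.3 give $W\le8\beta SL+\beta K_0/5<\beta K_0$. A batch that ends by its trigger has mass at least $\beta$. So the horizon is reached within $K_0$ batches.

The failure event has probability at most $1/T$. Hence $\mathbb EK\le K_0+1$, and (6) gives $R(T)\le7\beta K_0+3H$. ∎

## C Proofs for Lazy Option Elimination

Sections C.1–C.3 assume $I\ge1$. In particular, $N\le T$.

### C.1 Properties of Options

For a run of $\sigma$ from $s$, let $p_s^\sigma(y)$ be the probability of taking a step from $y$, and let $v_s^\sigma(y)$ be the expected number of such steps. Define the *return count* and the *cost* by
$$G_s(\sigma)=v_s^\sigma(s),\qquad c_s(\sigma)=\frac1H\sum_yv_s^\sigma(y)\,g^*(y,\sigma(y)).$$
The number of steps from $s$ is geometric with mean $G_s(\sigma)\le\tau$. Restricting an option cannot increase its cost. The Markov property gives
$$v_s^\sigma(y)=p_s^\sigma(y)\,G_y(\sigma),\qquad c_s(\sigma)\ge p_s^\sigma(y)\,c_y(\sigma).\tag{9}$$
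Call $\sigma$ *regular* at $s$ if $p_s^\sigma\ge1/(2S)$ on its domain.

**Lemma C.1 (Pruning).** *Every option at $s$ has a regular restriction with at least half its return count. If the option is defined everywhere, this restriction also has expected length at least $\tau/2$.*

**Proof.** Repeatedly remove a state that is reached with probability below $1/(2S)$. By the Markov property, each removal loses at most $G_s(\sigma)/(2S)$ expected steps from $s$, and at most $\tau/(2S)$ expected steps in total. There are fewer than $S$ removals. ∎

**Lemma C.2 (Common return policy).** *For each $s$ there is a deterministic policy $\rho_s$ such that, for every $a$, the option $\rho_s^a$ attains*
$$\lambda(s,a):=\min_{\sigma:\,\sigma(s)=a}\frac{1+c_s(\sigma)}{G_s(\sigma)}.$$
*Moreover, the final count $n_T(s,a)$ of any algorithm satisfies*
$$\lambda(s,a)\,\mathbb En_T(s,a)\le\frac1H\,\mathbb E\sum_tg^*(x_t)+\frac T\tau+1.\tag{10}$$

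**Proof.** Consider the equations
$$F=g^*/H+1/\tau+(1-1/\tau)Pf,\qquad f(s)=0,\qquad f(y)=\min_{a'}F(y,a')\ \text{ for }y\ne s.$$
They define a contraction that preserves $[0,1]^S$, because each state has an action with $g^*=0$. Let $f$ be the fixed point, and let $\rho_s$ choose minimizing actions.

Cut a run into excursions, one for each step from $s$. Charge each excursion its sum of $g^*/H$, plus one if the run ends during it. By Wald's identity, the mean charge is $(1+c_s(\sigma))/G_s(\sigma)$. Leaving the domain at $y$ is charged $1\ge f(y)$. So the Bellman equation for $f$ bounds the mean charge below by $F(s,a)$, with equality for $\rho_s^a$. Thus $\lambda(s,a)=F(s,a)$.

Since $f\ge0$, every pair $x$ satisfies
$$\lambda(s,a)\mathbf 1\{x=(s,a)\}+\partial f(x)\le g^*(x)/H+1/\tau.$$
Summing along the trajectory and taking expectations proves (10). ∎

### C.2 Accuracy of Elimination

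Call the first $m_i$ runs of phase $i$ its *head*. Let $\mathcal G$ be the event that $\mathcal E$ holds and that the following hold at every state, for all completed heads and phases.

1. Regular options are accepted. Accepted options have $p_s^\sigma\ge1/(8S)$ and $v_s^\sigma/2\le\hat v^\sigma\le2v_s^\sigma$ on their domains.
2. For each $\sigma$ in the table, the head of phase $i$ plays $(s,\sigma(s))$ at least $m_iG_s(\sigma)/(8N)$ times.
3. If some option in the table ends at $y$ with probability at least $1/(8S)$, then at least $3m_i$ runs of phase $i$ end at $y$.

Given the past at the start of a phase, its runs are i.i.d. We append fictitious runs if the horizon intervenes.

For item 1, a Chernoff bound gives each option at least $M^5\iota$ runs. Hoeffding's inequality then estimates each $p_s^\sigma(y)$ within $1/(8S)$. When $p_s^\sigma(y)\ge1/(8S)$, the visit count is a Bernoulli variable times a geometric one. Its subexponential norm is $O(S)$ times its mean, so Bernstein's inequality gives the factor-two estimate.

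For item 2, each run uses $\sigma$ and takes at least $G_s(\sigma)/2$ steps from $s$ with probability at least $1/(2N)$. For item 3, the expected number of runs ending at $y$ is at least $M^2m_i/(8SN)\ge C^2m_i/8$. Chernoff bounds apply in both cases.

Each of these failure probabilities is at most $e^{-10\iota}$ for large $C$. A union bound gives $\mathbb P(\mathcal G)\ge1-T^{-3}$.

**Lemma C.3.** *On $\mathcal G$, the following hold at every state $s$.*

*(a) Once the head of phase $i$ is complete, every option defined at $s$ satisfies*
$$G_s(\sigma)\,\omega(s,\sigma(s))\le\frac{c_s(\sigma)+\theta_{i+1}}{M}.$$

*(b) The set $\mathcal V_{i+1}$ contains every accepted option of cost at most $\theta_{i+1}/3$, and no option of cost above $3\theta_{i+1}$.*

**Proof.** We use induction over the times at which heads and phases are completed. Widths only decrease, so (a) persists once it holds.

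Let $\sigma^*$ be the restriction given by Lemma C.1 of a policy with $g^*=0$. It has cost zero, so it has survived so far. Either it is defined at a second state or it is heavy. Hence no table has been empty.

*Part (a).* By item 2, each $\sigma'$ in the table of phase $i$ gives
$$\omega(s,\sigma'(s))\le\frac1{12M}\sqrt{\frac{\theta_i}{\tau G_s(\sigma')}}.\tag{11}$$
We first show that every $\sigma\in\mathcal V_i$, with $a=\sigma(s)$, satisfies
$$G_s(\sigma)\,\omega(s,a)\le\theta_{i+1}/(6M).\tag{12}$$
There are three cases.

- If $i=0$ or the phase is full, apply (11) to $\sigma$ itself and use $G_s(\sigma)\le\tau$.
- If the phase is lazy and $a$ is heavy, apply (11) to $\sigma(\rho,a)$, whose return count is at least $\tau/(2\sqrt{\theta_i})$. This gives $\tau\omega(s,a)\le\sqrt2\,\theta_i^{3/4}/(12M)$.
- If the phase is lazy and $a$ is not heavy, let $i_0$ be its first non-heavy phase. Phase $j=i_0+3<i$ was full, and $G_s(\sigma)\le2\tau/\sqrt{\theta_{i_0}}\le2\tau/\theta_j$. Applying (11) to $\sigma$ in phase $j$ gives $G_s(\sigma)\omega(s,a)\le\sqrt2/(12M)$.

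Now let $\sigma$ be arbitrary, and let $\sigma'$ be its restriction from Lemma C.1. If $\sigma'\in\mathcal V_i$, use (12). Otherwise $\sigma'\in\mathcal V_j\setminus\mathcal V_{j+1}$ for some $j<i$. Then (b) gives $\theta_{j+1}<3c_s(\sigma')\le3c_s(\sigma)$, and we use (12) for phase $j$. In both cases (a) follows from $G_s(\sigma)\le2G_s(\sigma')$.

*Part (b).* Write $\theta=\theta_{i+1}$. Take an accepted $\sigma\in\mathcal V_i$ and a state $y\ne s$ in its domain. The table contains $\sigma^{-y}$ or $\sigma_y^{-y}$, and this option ends at $y$ with probability at least $1/(8S)$. By item 3, $y$ is mature or has completed at least $2m_i$ runs.

The growth of the $m_j$ gives $\sum_{j<i}M^2m_j\le m_i$, because $m_{j+1}/m_j\ge M^{9/4}/2$. So $y$ has completed the head of its own phase $i$, as has $s$. Part (a) and (9) now yield
$$\operatorname{err}(\sigma):=\sum_yv_s^\sigma(y)\,\omega(y,\sigma(y))\le\frac SM\big(c_s(\sigma)+\theta\big)\le\frac{c_s(\sigma)+\theta}{100}.$$

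The pair $(J^*,h^*)$ is feasible in the elimination program, so its solution $(J,h)$ has $\xi:=(J^*-J)/H\ge0$. On $\mathcal E$,
$$\hat g-\big(g^*-H\xi+\partial(h-h^*)\big)\in[0,2H\omega].$$
Let $X(\sigma)=H^{-1}\sum_yv_s^\sigma(y)\hat g(y,\sigma(y))\ge0$, and let $\ell(\sigma)\le\tau$ be the expected length of a run. The $\partial$ terms telescope over a run, so
$$|X(\sigma)-c_s(\sigma)+\ell(\sigma)\xi|\le2+2\operatorname{err}(\sigma).$$

Applying this to $\sigma^*$ gives $\tau\xi\le4+\theta/25$. Since $\theta\ge150$, it follows that
$$|X(\sigma)-c_s(\sigma)|\le(c_s(\sigma)+\theta)/10.$$
After division by $H$, the statistic in step 2 is within a factor two of $X(\sigma)$. Cost at most $\theta/3$ gives $X(\sigma)\le\theta/2$, so the option is kept. A kept option has $X(\sigma)\le2\theta$, so its cost is at most $3\theta$. ∎

### C.3 Communication Cost of the Warm-up

**Lemma C.4.** *The expected number of table changes at a state is $O(A+S\log N)$.*

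**Proof.** *Step 1: on $\mathcal G$, the policy $\rho_s$ never leaves its family.* Suppose $a$ is heavy in phase $j>5$. A heavy option witnesses
$$\lambda(s,a)\le(1+3\theta_j)\cdot 2\sqrt{\theta_j}/\tau\le8\theta_j^{3/2}/\tau.$$
So $\rho_s^a$ has cost at most $8\theta_j^{3/2}$ and return count at least $\tau/(8\theta_j^{3/2})$. By Lemma C.1, $\sigma(\rho_s,a)$ has $\hat v(s)\ge\tau/(32\theta_j^{3/2})$. Since $\theta_{j-5}\ge\theta_j^4$, Lemma C.3(b) shows that this option was heavy in phase $j-5$.

*Step 2: departure times are nearly fixed in advance.* We give each member of each family a deadline $D$, possibly infinite, that depends only on the MDP and the calibration data. On $\mathcal G$, it will have two properties:

- The member is absent from phase $D$ onward.
- If the member is first absent in phase $i$, then $D\le i+1$, unless $i$ is one of a few *exceptional* phases.

For a family of options, let $D(\sigma)$ be the first $i\ge1$ with $c_s(\sigma)>3\theta_i$. Lemma C.3(b) and $\theta_i\ge9\theta_{i+1}$ give both properties, with no exceptional phases.

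For the family of policies, let $d(\sigma)$ be the first $i\ge1$ with $c_s(\sigma)>3\theta_i$ or $\hat v^\sigma(s)<\tau/\sqrt{\theta_i}$. Let $d(a)$ be the maximum of $d(\sigma)$ over accepted options with $\sigma(s)=a$. An accepted option, or an action, is heavy in phases up to $d-2$ and not heavy from phase $d$ onward. Put
$$D(\rho)=\min\big\{d(\sigma(\rho,a))+5:\ d(a)\ge d(\sigma(\rho,a))+7\big\}.$$
The first property follows from the definition of the family. If $\rho$ leaves in phase $i$ because of $a$, then $d(\sigma(\rho,a))\le i-4$ and $d(a)\ge i+1$. Hence $D(\rho)\le i+1$ unless $i\in\{d(a)-2,d(a)-1\}$. This gives at most $2A$ exceptional phases.

*Step 3: few representatives are drawn.* Call a draw *lucky* if at least half of the current family has a deadline no later than that of the drawn member. Each draw is lucky with conditional probability at least $1/2$. So the expected number of draws is at most twice the expected number of lucky draws.

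Suppose that, on $\mathcal G$, a lucky representative leaves in a non-exceptional phase $i$. By phase $i+1$, the family has at most half the size it had at the draw. Among such draws, the size therefore halves from each draw to the next but one. There are at most $2\log_2N+2$ of them.

The expected number of draws is thus $O(\log N)$ for each family of options and $O(A+\log N)$ for the family of policies. The complement of $\mathcal G$ contributes $O(1)$.

*Step 4: few phases are full.* The first condition for laziness fails in at most $4A$ phases. Suppose the second fails in phase $i$ for action $a$. By phase $i+5$, either $a$ has stopped being heavy, or $\rho$ has left its family, or the state has no further phases. So the number of full phases is $O(A)$ plus a constant times the number of draws.

Consecutive lazy phases have the same heavy actions. Their tables differ only if a representative has left its family. ∎

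### C.4 Proof of Theorem 2

**Regret in the warm-up.** On $\mathcal G$, all options used in phase $i$ have cost at most $3\theta_i$. This includes phase 0, where costs are at most $2\tau$. The costs of all warm-up runs therefore sum to at most
$$S\sum_{i<I}3\theta_iM^2m_i\le6I\iota\sqrt T.$$
Since $I=O(\log\iota)$, these runs contribute $O(H\sqrt T\,\iota\log\iota)$ to $\mathbb E\sum_t g^*(x_t)$. There are at most $2I\iota\sqrt T$ such runs.

**Regret of greedy steps.** Fix a pair. Let $n_k$ be its count at the start of epoch $k=0,1,\dots$, replaced by 1 if it is zero. Put $\gamma_k=\log(U/n_k)$. The epoch rule gives $\gamma_{k+1}\le\gamma_k/2$.

Call an epoch *early* if $\gamma_k>\log\iota$, that is, if $n_k<T/(SA)$. Each pair has $O(\log\iota)$ early epochs. Any other completed epoch contains at least $T/(SA)$ plays, so there are at most $2SA$ non-early epochs over all pairs.

The widths used by the planner sum to at most $2w_0\sqrt U$ over the plays of one epoch. At a greedy step, Lemma 1(b) gives $g^*\le2w+3/T-\partial u$. Up to a martingale, the last term telescopes over each stretch of greedy steps with the same planner output. It costs at most $\Lambda H$ per warm-up run or planner call. Adding these contributions gives
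$$\mathbb E\sum_tg^*(x_t)=O\big(HS\sqrt{AT}\,\iota^2\log\iota\big),\tag{13}$$
which proves the regret bound.

**Number of batches.** By Lemma C.4, table changes and maturations contribute $O(SA+S^2\log N)$. It remains to show that each pair has $O(\log\log M)$ early epochs in expectation.

If $I=0$, then $T<M^{32}$. So $\gamma_0\le\log\iota+32\log M$, and the claim follows from halving.

Otherwise, fix $x=(s,a)$. When $s$ matures, apply Lemma C.3(a) to $\rho_s^a$. Since $\theta_I<M^9$, on $\mathcal G$ we get
$$n_0^{-1/2}\le\omega(x)\le M^8\lambda(x).$$
Put $Z=1+M^8\lambda(x)n_T(x)/\sqrt U$. The last display gives $n_T(x)\le Z\sqrt{Un_0}$, while (10) and (13) give $\mathbb EZ\le(M\iota)^{O(1)}$.

If a third epoch starts, then
$$\gamma_0/4\ge\gamma_2\ge\log\big(U/n_T(x)\big)\ge\gamma_0/2-\log Z,$$
so $\gamma_0\le4\log Z$. The number of early epochs is therefore at most
$$2+\log_2\Big(1+\frac{4\log Z}{\log\iota}\Big).$$
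This is concave in $Z\ge1$, so its expectation is $O(\log\log M)$. Substituting $N=(A+1)^S$ and $M=CN$ completes the proof. ∎

## D Proof of the Lower Bound

### D.1 Construction

Arrange the states in a cycle. Whatever the action, the chain advances with probability $100S/T$ and otherwise stays. Put
$$k=\min\Big\{A,\Big\lfloor\frac{\log\log T}{40}\Big\rfloor\Big\},\qquad L=4k+1,\qquad \Delta_j=T^{-1/2+4^{-j}},\qquad n_j=T^{1-3\cdot4^{-j}}.$$
For large $T$, we have $k\ge2$ and $T^{4^{-L}}\ge\exp((\log T)^{3/4})$.

In each state, the first $k$ actions are *candidates*, and the others have reward zero. Each candidate independently receives a label $j=\min\{V,L\}$, where $V$ is geometric on $\{1,2,\dots\}$ with parameter $1/k$. Its reward is Bernoulli with mean $1/2-\Delta_j$. The exception is one candidate $a^*$ per state, chosen uniformly and independently, whose mean is $1/2$. Every resulting MDP has $J^*=1/2$ and $h^*=0$.

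Fix a state $s$, and call its first sojourn, truncated at time $T$, the *stay*. A candidate with label $j$ is *exposed* once it has been played more than $n_j$ times in the stay. It is *overplayed* once it has been played more than $n_{j+1}$ times.

**Lemma D.1.** *With probability at least $0.97$, the action $a^*$ is exposed during the stay and no other candidate is overplayed.*

**Proof.** Each of the following has probability at least $0.99$:

- the first tour of the cycle ends by time $T$;
- the first sojourn at $s$ lasts at least $T/(10^4S)$ steps;
- $\sum_tg^*(x_t)\le100\Gamma\sqrt T$.

Assume all three. Overplaying a suboptimal candidate costs at least $n_{j+1}\Delta_j=T^{1/2+4^{-j-1}}>100\Gamma\sqrt T$, so it does not occur. Actions other than $a^*$ then take at most $kn_{L+1}+200\Gamma\sqrt T=o(T/S)$ steps of the stay. Since also $n_L=o(T/S)$, the action $a^*$ is exposed. ∎

We compare the real process with two modifications at $s$.

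- In the *ideal* process, every candidate returns fair bits until it is exposed. The divergence from the real process is $O(k\max_jn_j\Delta_j^2)=O(kT^{-4^{-L}})$. By Pinsker's inequality, the two can be coupled to agree with probability $1-o(1)$.
- The *null* process is the ideal process with $a^*$ treated like every other candidate. It is independent of $a^*$, and it agrees with the ideal process until $a^*$ is exposed.

Stop the null process at the first of four events: exposure number $\lfloor k/2\rfloor$, an overplay, the end of the stay, or the end of the $k$-th batch that meets the stay. Up to this time, let $X$ be the number of exposures and let $Y\le k$ be the number of batches that meet the stay.

**Lemma D.2.** $\mathbb EX\le2\,\mathbb EY+e^{-4}k$.

**Proof.** The expected number of candidates with label $L$ is at most $e^{-4}k$. It suffices to show that each batch exposes at most two other candidates in conditional expectation.

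Condition on the algorithm's randomness, the state sequence, the instance at other states, the history before the batch, and the labels of exposed candidates. The remaining labels are independent, and each is conditioned only on a lower bound. The plan reads no rewards and the transitions ignore actions. So the sequence of actions it would play if never replaced is now fixed.

Follow this sequence until a previously unexposed candidate is overplayed or the stay ends. The actual batch, stopped as above, is a prefix of it. Condition further on this ending time and on the overplayed candidate, if any. The other labels remain independent, with possibly larger lower bounds. In particular, a candidate with final count $n$ must have $n_{j+1}\ge n$.

Such a candidate is exposed only if $n_j<n$. This forces its label to be the smallest value still allowed. If that value is below $L$, it has conditional probability $1/k$, by memorylessness. These candidates contribute at most one exposure in expectation, and the overplayed candidate contributes at most one more. ∎

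### D.2 Proof of Theorem 3

Let $F$ be the event that $a^*$ is unexposed when the null process stops. Given the null process, $F$ has probability at least $1/2$. So, with probability at least $0.4$, the event $F$ holds, the coupling succeeds, and the conclusion of Lemma D.1 holds.

In that case the real and null processes agree up to the stopping time. The stop is then caused neither by an overplay nor by the end of the stay. Therefore
$$\mathbb P(Y=k)+\mathbb P(X=\lfloor k/2\rfloor)\ge0.4.$$
If the first probability is at least $0.1$, then $\mathbb EY\ge0.1k$. Otherwise $\mathbb EX\ge0.3\lfloor k/2\rfloor\ge0.1k$, and Lemma D.2 gives $\mathbb EY\ge0.04k$.

Let $K_s$ be the number of batches that meet the stay in the real process. Then
$$\mathbb EK_s\ge\mathbb E[Y\mathbf 1_F]-o(k)\ge0.01k.$$
The stays of different states are disjoint intervals, so $K\ge\sum_s(K_s-1)$. Hence $\mathbb EK\ge S(0.01k-1)$ on average over the random MDP, and therefore for some fixed MDP. ∎
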